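# The Cubic Motzkin–Straus Formulation Is Exact for Any Two Matroid Constraints per Missing Edge

Claude

*Autonomous unpublished manuscript*

**Abstract** Stozhkov, Buchanan, Butenko and Boginski expressed the $s$-plex number and the $s$-defective clique number of a graph through continuous cubic programs with a variable for each missing edge. This paper shows that the cubic program stays exact when the missing edges of a cluster are restricted by arbitrary matroids, provided that each missing edge belongs to at most two of them. Positive vertex weights and a further bound on the total number of missing edges are allowed. The theorem contains both earlier formulations, their intersection, and their weighted versions. The number two is best possible. With at most $k$ matroids per missing edge, the worst-case ratio between the continuous and the discrete optimum exceeds one for every $k\ge3$ and equals $(\frac12+o(1))\ln k/\ln\ln k$ as $k\to\infty$.

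**Keywords** Clique relaxations, maximum weight $s$-plex problem, Motzkin–Straus formulation, cubic optimization, matchoid, integrality gap.

## 1 Introduction

Consider a simple graph $G=(V,E)$ with $n\ge1$ vertices, $m$ edges and adjacency matrix $A_G$. Write $\bar E$ for its set of missing edges and $\bar E(C)$ for the missing edges with both ends in $C\subseteq V$. The set $C$ is a *clique* if $\bar E(C)=\emptyset$ and an *$s$-defective clique* if $|\bar E(C)|\le s$. It is an *$s$-plex* if no vertex lies in more than $s-1$ edges of $\bar E(C)$. For a vector $y$ and an index set $U$, we write $y(U)$ for the sum of the entries in $U$ and $y[U]$ for the restriction to $U$.

In 1965, Motzkin and Straus [9] proved that the maximum of $x^TA_Gx$ over the standard simplex $\Delta^n$ is $1-1/\omega(G)$, where $\omega(G)$ is the clique number. A version with vertex weights was given by Gibbons, Hearn, Pardalos and Ramana [5].

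In 2022, Stozhkov, Buchanan, Butenko and Boginski [11] attached a *fake edge variable* $y_{ij}\in[0,1]$ to each missing edge and studied
$$f_G(x,y)=x^TA_Gx+2\sum_{\{i,j\}\in\bar E}y_{ij}x_ix_j .$$
Their main result [11, Theorem 2] states that the $s$-plex number $\omega_s(G)$ satisfies
$$1-\frac1{\omega_s(G)}=\max\Big\{f_G(x,y)\ \Big|\ x\in\Delta^n,\ y\in[0,1]^{\bar E},\ \sum_{j:\{i,j\}\in\bar E}y_{ij}\le s-1\ \ \forall i\in V\Big\}. \tag{1}$$
This holds even though the polytope for $y$ has fractional extreme points. They also proved the analogue for $s$-defective cliques, with the single constraint $y(\bar E)\le s$ [11, Theorem 1].

Later work regularized these two programs to remove spurious local maximizers. Bomze, Rinaldi and Zeffiro [3] treated $s$-defective cliques, and Bellesso, Bomze and Rinaldi [2] treated $s$-plexes. Miri, Emami and Wang [8] obtain simplex formulations of many other problems by reducing them to clique problems in auxiliary graphs. Here we keep the graph and the variables of (1), and ask which constraints on $y$ leave the program exact.

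A *fake edge system* $\mathcal M$ consists of an integer *budget* $t\ge0$ and matroids $M_1,\dots,M_\ell$, with ground sets $F_h\subseteq\bar E$ and rank functions $\operatorname{rk}_h$. Taking $t=|\bar E|$ makes the budget void.

- A set $C\subseteq V$ is an *$\mathcal M$-cluster* if $|\bar E(C)|\le t$ and $\bar E(C)\cap F_h$ is independent in $M_h$ for every $h$.
- The *overlap* of $\mathcal M$ is the largest number of ground sets containing the same missing edge. The budget is not counted.

A family of matroids with overlap at most $k$ is also known as a $k$-matchoid. For positive vertex weights $w$, let $\omega_{\mathcal M}(G,w)$ be the largest weight of an $\mathcal M$-cluster. Define
$$P(\mathcal M)=\{y\in[0,1]^{\bar E}\mid y(\bar E)\le t,\ \ y(U)\le \operatorname{rk}_h(U)\ \ \forall h,\ \forall U\subseteq F_h\},$$
$$\varphi(x,y)=\sum_{i\in V}\frac{x_i^2}{w_i}+2\sum_{\{i,j\}\in\bar E}(1-y_{ij})\frac{x_ix_j}{\sqrt{w_iw_j}} .$$
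For unit weights and $x\in\Delta^n$, we have $\varphi=1-f_G$.

We prove that the minimum of $\varphi$ over $\Delta^n\times P(\mathcal M)$ is $1/\omega_{\mathcal M}(G,w)$ whenever the overlap is at most two (Theorem 1). Formula (1) is the case of unit weights, no budget, and uniform matroids on the stars of the complement graph. We also show that exactness can fail at overlap three, and we determine the worst-case gap for large overlap asymptotically (Theorem 3).

The proof of (1) in [11] relies on the fractional fake edges of an extreme point forming vertex-disjoint odd cycles in the complement graph. In our setting the constraints need not be related to the vertices, and the fractional edges may form stars, cliques or other graphs. Our main tool, Lemma 2, is a rounding step that works for every such graph.

Section 2 proves the exactness theorem. Section 3 derives bounds of Turán and Caro–Wei type. Section 4 treats larger overlap, and Section 5 lists open questions.

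## 2 A Motzkin–Straus formulation for matroid-constrained clusters

Put $a_i=\sqrt{w_i}$. Let $Z(y)$ be the symmetric matrix with entries $1-y_{ij}$ for $\{i,j\}\in\bar E$ and zeros elsewhere. Define
$$g(u,y)=2a^Tu-u^T(I+Z(y))u,\qquad \hat\omega_{\mathcal M}(G,w)=\Big(\min_{\Delta^n\times P(\mathcal M)}\varphi\Big)^{-1}.$$

**Proposition 1** *For every fake edge system,*
$$\hat\omega_{\mathcal M}(G,w)=\max\{g(u,y)\mid u\ge0,\ y\in P(\mathcal M)\}\ \ge\ \omega_{\mathcal M}(G,w).$$

*Proof* Every $u\ge0$ can be written as $u_i=\lambda x_i/a_i$ with $x\in\Delta^n$ and $\lambda\ge0$. Then $g(u,y)=2\lambda-\lambda^2\varphi(x,y)$, whose maximum over $\lambda$ is $1/\varphi(x,y)$. This gives the equality. For a cluster $C$, let $u$ equal $a$ on $C$ and zero elsewhere, and let $y$ be the incidence vector of $\bar E(C)$. Then $y\in P(\mathcal M)$ and $g(u,y)=w(C)$. □

### 2.1 Extreme points of the fake edge polytope

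Half-integrality of relaxations of this kind is known; see Vande Vate [12] and Lee, Sviridenko and Vondrák [6]. We use the standard counting argument with chains of tight sets, adding a row for the budget. Incidence vectors are denoted by $\chi$.

**Lemma 1** *Suppose that $\mathcal M$ has overlap at most two. Let $y$ be an extreme point of $P(\mathcal M)$ and let $H=\{e\in\bar E\mid 0<y_e<1\}$. Then $y_e=\frac12$ for all $e\in H$. Moreover, there are sets $D(e)\subseteq H\setminus\{e\}$, $e\in H$, such that*

*(a) $|D(e)|\le2$, and if $|D(e)|=2$, then $e\in D(f)$ for both $f\in D(e)$;*

*(b) $y+\frac12(\chi_{\{e\}}-\chi_{D(e)})\in P(\mathcal M)$.*

*Proof* Call $U\subseteq F_h$ *tight* if $y(U)=\operatorname{rk}_h(U)$. By submodularity, the tight sets of $M_h$ are closed under union and intersection. Fix a maximal chain $\emptyset=U_0\subset\dots\subset U_r$ of them. If $U$ is tight, maximality gives $U\subseteq U_r$ and $(U\cap U_j)\cup U_{j-1}\in\{U_{j-1},U_j\}$. Hence $U$ is a union of sets $U_j\setminus U_{j-1}$.

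Call the nonempty sets $H\cap(U_j\setminus U_{j-1})$ the *blocks* of $M_h$. Blocks of different matroids are counted separately. For every block $B$, the sum $y(B)$ is an integer. Each $e\in H$ lies in $c_e\le2$ blocks.

Form a matrix $W$ with columns indexed by $H$ and a row $\chi_B$ for every block. If $y(\bar E)=t$, add the row $(2-c_e)_{e\in H}$ unless it is zero. The inner product of this row with $y[H]$ is the integer $2y(H)-\sum_By(B)$.

A vector in the kernel of $W$ sums to zero on every tight set. If the budget is tight, adding all rows shows that it also sums to zero on $H$. Since $y$ is extreme, the kernel is trivial, and $W$ has at least $|H|$ rows.

Each row is a nonzero nonnegative integer vector whose inner product with $y[H]$ is an integer, so its sum is at least two. Each column sum is at most two. Therefore all row and column sums equal two, and every block has two elements. The entries of $Wy[H]$ are integers in $(0,2)$, so $Wy[H]=\mathbf 1=W(\frac12\mathbf 1)$. This gives $y[H]=\frac12\mathbf 1$.

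If $e$ lies in a block, let $D(e)$ consist of the other elements of its blocks. If it lies in no block, the budget is tight and $|H|$ is even; let $D(e)$ consist of any one other edge of $H$. Then (a) holds.

The change in (b) respects the budget because $D(e)\neq\emptyset$. A rank constraint that is not tight has slack at least $\frac12$. A tight set containing $e$ contains a block through $e$, and hence a member of $D(e)$. This proves (b). □

### 2.2 Rounding a fractional fake edge

For an edge $e=\{i,j\}$ and a vector $v$, write $\pi_e(v)=v_iv_j$.

**Lemma 2** *Let $(S,H)$ be a simple graph with $H\ne\emptyset$, and let the sets $D(e)\subseteq H\setminus\{e\}$ satisfy Lemma 1(a). Put $Q(d)=\sum_{i\in S}d_i^2+\sum_{e\in H}\pi_e(d)$. For every positive $u\in\mathbb R^S$, there exist $e\in H$ and a nonnegative $v\in\mathbb R^S$ such that*
$$\pi_e(v)-\sum_{f\in D(e)}\pi_f(v)-Q(v-u)\ \ge\ 0. \tag{2}$$

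*Proof* Call the left side of (2) the *gain*, and abbreviate $\pi_f(u)$ to $\pi_f$. By homogeneity, assume that $\max_{f\in H}\pi_f=1$. Let $N(i)$ be the neighborhood of $i$ in $(S,H)$.

We first describe the vectors $v$ to be used. Take any edge $e=\{i,j\}\in H$, a vector $d\le u$ with $d_i=d_j=0$, and numbers $\alpha_i,\alpha_j\ge0$. Set $v_i=u_i+\alpha_i$, $v_j=u_j+\alpha_j$, and $v=u-d$ elsewhere. Expanding gives
$$\pi_e(v)-Q(v-u)=\pi_e+\alpha_i\big(u_j+d(N(i))-\alpha_i\big)+\alpha_j\big(u_i+d(N(j))-\alpha_j\big)-Q(d). \tag{3}$$
If $d\ge0$, the best choice of $\alpha_i,\alpha_j$ makes (3) equal to
$$\rho_e(d)=\pi_e+\tfrac14\big(u_j+d(N(i))\big)^2+\tfrac14\big(u_i+d(N(j))\big)^2-Q(d), \tag{4}$$
and every $f\in H$ disjoint from $e$ has $\pi_f(v)\le1$.

To *delete* a vertex $p$ means to set $d_p=u_p$. Every edge $f$ through $p$ then has $\pi_f(v)=0$. Unspecified entries of vectors are zero throughout.

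Now fix $e=\{i,j\}\in H$ with $\pi_e=1$. If $|D(e)|\le1$, then $v=u$ works. So let $D(e)=\{f,f'\}$ with $f\neq f'$.

**Case 1: $f$ or $f'$ meets $e$.** For each member of $D(e)$ that meets $e$, delete its end outside $e$. By the choice of $e$, an edge $\{i,p\}\in H$ has $u_p\le u_j$, and an edge $\{j,q\}\in H$ has $u_q\le u_i$.

Suppose that only one vertex $p$ is deleted, say with $\{i,p\}\in D(e)$. Then
$$\rho_e(d)\ge1+\tfrac14(u_j+u_p)^2-u_p^2\ge1.$$
At most one member of $D(e)$ avoids $p$, and such a member is disjoint from $e$. The gain is therefore nonnegative.

Suppose that two vertices $p,q$ are deleted. Then $\pi_f(v)=\pi_{f'}(v)=0$ and $Q(d)\le u_p^2+u_q^2+1$. It suffices to show that the two middle terms of (4) sum to at least $u_p^2+u_q^2$. Up to symmetry there are two possibilities. If $D(e)=\{\{i,p\},\{j,q\}\}$, these terms are at least $u_p^2$ and $u_q^2$. If $D(e)=\{\{i,p\},\{i,q\}\}$ and $u_p\ge u_q$, the first of them is at least $\frac14(2u_p+u_q)^2\ge u_p^2+u_q^2$.

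**A criterion for the remaining cases.** From now on, $f$ and $f'$ are disjoint from $e$. For $d$ supported on $f\cup f'$, put
$$L(d)=\pi_f(u-d)+\pi_{f'}(u-d)+Q(d),\qquad T(d)=\pi_f(d)+\pi_{f'}(d)+Q(d).$$
Take $\alpha_i=u_j/2$ and $\alpha_j=u_i/2$ in (3). Since $u_i^2+u_j^2\ge2$, any such $d\le u$, of either sign, yields a gain of at least
$$\tfrac32+\tfrac12\big(u_j\,d(N(i))+u_i\,d(N(j))\big)-L(d).$$
The average of $L(d+\tau)$ and $L(d-\tau)$ is $L(d)+T(\tau)$. Hence one of the vectors $d\pm\tau$ has nonnegative gain whenever $d$ and $\tau$ are supported on $f\cup f'$ and
$$d\ge0,\qquad d+|\tau|\le u,\qquad L(d)+T(\tau)\le\tfrac32. \tag{5}$$
We use $\tau=0$ unless stated otherwise.

**Case 2: $f=\{c,p\}$ and $f'=\{c,q\}$.** Here $u_p,u_q\le1/u_c$.

- If $u_c^2\le\frac32$, deleting $c$ gives $L(d)=u_c^2$.
- If $u_c^2\ge2$, deleting $p$ and $q$ gives $L(d)\le3/u_c^2$.
- If $\frac32<u_c^2<2$, setting $d_c=1/u_c$ gives $L(d)\le 2-1/u_c^2$.

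In each instance (5) holds.

**Case 3: $f=\{p,p'\}$ and $f'=\{q,q'\}$ are disjoint.** If some $c\in f\cup f'$ has $u_c^2\le\frac12$, deleting $c$ gives (5). So assume that all four entries exceed $1/\sqrt2$. They are then smaller than $\sqrt2$, and the ratio of any two is less than $2$.

Call the edges of $H$ between $f$ and $f'$ *links*. We have
$$T(d)=(d_p+d_{p'})^2+(d_q+d_{q'})^2+\sum_{\text{links }\{b,c\}}d_bd_c,$$
$$L(d)=\pi_f+\pi_{f'}-u_{p'}d_p-u_pd_{p'}-u_{q'}d_q-u_qd_{q'}+T(d).$$

Let $\kappa$ be the number of links among $\{p,q\},\{p',q'\}$ minus the number among $\{p,q'\},\{p',q\}$. If $\kappa\ne0$, we may exchange the names $q,q'$ so that $\kappa\le-1$. Take $d=0$ and $\tau_p=\tau_q=-\tau_{p'}=-\tau_{q'}=1/\sqrt2$. Then $L(0)+T(\tau)\le2+\kappa/2$, which gives (5).

If $\kappa=0$, there are no links, two links with a common end, or four links.

*Case 3a: no links, or two links with a common end.* Name the vertices so that the links, if any, are $\{p,q\}$ and $\{p,q'\}$, and so that $u_q\le u_{q'}$. If there are no links, arrange also that $u_{p'}\le u_p$. Set $d_{p'}=u_p/2$ and $d_q=u_{q'}/2$. Then $0\le d\le u$ and
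$$L(d)=\pi_f-\tfrac14u_p^2+\pi_{f'}-\tfrac14u_{q'}^2\le\pi_f-\tfrac14u_p^2+\tfrac34 .$$
If $u_{p'}\le u_p$, this gives (5).

Otherwise both links are present. Let $\theta=\sqrt{u_p(u_{p'}-u_p)}$ and set $\tau_p=\theta$, $\tau_{p'}=-\theta$, $\tau_{q'}=-\theta/2$. Since $\theta\le u_{p'}/2$ and $u_p<u_{p'}$, the ratio bound gives $d+|\tau|\le u$. Also $T(\tau)=-\theta^2/4$ and $u_p^2+\theta^2=\pi_f$. Thus $L(d)+T(\tau)\le\frac34\pi_f+\frac34$, and (5) holds.

*Case 3b: four links.* Name the vertices so that $u_p\le u_{p'}$ and $u_q\le u_{q'}$. With $d_p=u_{p'}/3$ and $d_q=u_{q'}/3$,
$$L(d)=\pi_f+\pi_{f'}-\tfrac29(u_{p'}^2+u_{q'}^2)+\tfrac19u_{p'}u_{q'}\le\big(\pi_f-\tfrac16u_{p'}^2\big)+\big(\pi_{f'}-\tfrac16u_{q'}^2\big).$$
If both brackets are at most $\frac34$, then (5) holds. By symmetry, assume that the first exceeds $\frac34$. Since $u_{p'}^2\ge\pi_f\geq u_p^2$, we obtain
$$\pi_f>\tfrac9{10},\qquad \pi_f-\tfrac16u_c^2>\tfrac34\quad\text{for both }c\in f. \tag{6}$$
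We now establish (2) for the edge $f$ instead of $e$. By Lemma 1(a), $e\in D(f)$.

Suppose first that all members of $D(f)$ are disjoint from $f$. Choose a new vector $d$ with $d_q=d_{q'}=\frac12$. By (4) and (6),
$$\rho_f(d)=\pi_f+\tfrac14(u_p+1)^2+\tfrac14(u_{p'}+1)^2-\tfrac34\ge\tfrac32\pi_f+\sqrt{\pi_f}-\tfrac14>2 .$$
The members of $D(f)$ cost at most $2$ in total, so the gain is positive.

Otherwise, write $f=\{c,c'\}$ and $D(f)=\{e,\{c,b\}\}$ with $b\notin f$. Let $d$ delete $b$ only. As $e$ is disjoint from $f$, it suffices to show that $\rho_f(d)\ge1$. By (4),
$$\rho_f(d)\ge J(u_b),\qquad\text{where } J(\xi)=\pi_f+\tfrac14(u_{c'}+\xi)^2+\tfrac14u_c^2-\xi^2 .$$
The function $J$ is concave and $0<u_b\le1/u_c$, so we check the two ends of this interval. First, $J(0)\ge\frac32\pi_f>1$. Next, put $X=u_c^2$ and $\eta=1-\pi_f$. Then
$$J(1/u_c)-1=\frac X4-\eta+\frac{(2-\eta)^2-4}{4X}\ge\frac X4-\eta\Big(1+\frac1X\Big).$$
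Since $u_{c'}^2=\pi_f^2/X$, (6) gives $\eta<\frac14-\frac{\pi_f^2}{6X}<\frac14\big(1-\frac{0.54}X\big)$. Consequently,
$$\begin{aligned}4X^2\big(J(1/u_c)-1\big)&>X^3-(X-0.54)(X+1)\\&=(X-0.85)^2(X+0.7)+0.0075X+0.03425>0 .\end{aligned}$$
This settles the last case. □

### 2.3 Exactness and recovery of clusters from feasible solutions

**Theorem 1 (Motzkin–Straus formulation for overlap two)** *Let $\mathcal M$ be a fake edge system of overlap at most two, and let $w>0$. Then*
$$\frac1{\omega_{\mathcal M}(G,w)}=\min_{(x,y)\in\Delta^n\times P(\mathcal M)}\varphi(x,y). \tag{7}$$

*Proof* By Proposition 1, it is enough to convert any $u\ge0$ and $y\in P(\mathcal M)$ into a cluster of weight at least $g(u,y)$. Let $S$ denote the support of the current $u$, and $H$ the set of fractional coordinates of the current $y$.

None of the steps below decreases $g$ or increases $|S|+|H|$. Whenever $|S|+|H|$ drops, we return to step 1, so the procedure terminates.

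1. If $S=\emptyset$, output $\emptyset$. Otherwise, consider the face of $P(\mathcal M)$ obtained by fixing the binary coordinates of $y$. Replace $y$ by an extreme point of this face that maximizes the affine function $g(u,\cdot)$.

2. If an edge of $H$ has an end outside $S$, set its variable to zero. This preserves feasibility and the value of $g$, and reduces $|H|$.

3. Let $K$ be the principal submatrix of $I+Z(y)$ on $S$. If $K$ is not positive definite, take $d\ne0$ with $d^TKd\le0$. Since $K$ is nonnegative with unit diagonal, $d$ has entries of both signs. The nonnegative vectors of the form $u[S]+\lambda d$ therefore form a segment, on which $g$ is convex. Move to its better end, which reduces $|S|$.

4. Now $K$ is positive definite. Move $u[S]$ in a straight line toward the unconstrained maximizer $K^{-1}a[S]$. If a coordinate reaches zero, stop there, which reduces $|S|$. Otherwise we arrive at $Ku[S]=a[S]$.

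5. No edge of $\bar E(S)$ has $y_e=0$, as this would give $K$ a singular principal submatrix of order two. If $H=\emptyset$, then $y=1$ on $\bar E(S)$ and $K=I$. In that case $S$ is a cluster and $g(u,y)=w(S)$; output $S$.

6. Otherwise, Lemma 1 gives $d^TKd=Q(d)$ for all $d$, where $Q$ is the form of Lemma 2 for the graph $(S,H)$. Take $e$ and $v$ from Lemma 2, extend $v$ by zeros, and let $y'=y+\frac12(\chi_{\{e\}}-\chi_{D(e)})$. Then $y'\in P(\mathcal M)$ by Lemma 1(b). Since $Ku[S]=a[S]$,
$$g(v,y')-g(u,y)=\pi_e(v)-\sum_{f\in D(e)}\pi_f(v)-Q(v[S]-u[S])\ge0 .$$
Replace $(u,y)$ by $(v,y')$, which reduces $|H|$. □

The procedure turns any feasible $(x,y)$ into a cluster of weight at least $1/\varphi(x,y)$, with at most $n+|\bar E|$ returns to step 1.

Formula (7) remains valid if the coefficients $1/\sqrt{w_iw_j}$ are increased, because the value at the cluster points of Proposition 1 does not change. In particular, one may use the coefficients $\frac12(1/w_i+1/w_j)$ that appear in [5] for cliques.

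A uniform matroid is described within the unit cube by a single inequality. This gives the following special case.

**Corollary 1** *Let $A$ be a $0$-$1$ matrix with columns indexed by $\bar E$ and at most two ones per column. Let $b\ge0$ and $t\ge0$ be integral, and let $w>0$. If $\omega$ is the largest weight of a set $C$ with $A\chi_{\bar E(C)}\le b$ and $|\bar E(C)|\le t$, then*
$$\frac1\omega=\min\{\varphi(x,y)\mid x\in\Delta^n,\ y\in[0,1]^{\bar E},\ Ay\le b,\ y(\bar E)\le t\}.$$

When $A$ is the incidence matrix of the complement graph and $b=(s-1)\mathbf 1$, Corollary 1 describes the heaviest set that is both an $s$-plex and a $t$-defective clique. Theorems 1 and 2 of [11] follow by taking unit weights and dropping one family of constraints.

The fractional extreme points can leave no slack in (7).

*Example 1* Let $G$ be the complement of a perfect matching with $r\ge3$ edges, with unit weights. Impose $y_e+y_f\le1$ for all distinct $e,f\in\bar E$. The overlap is $r-1$, and a largest cluster has $r+1$ vertices. The point $u=\frac23\mathbf 1$, $y=\frac12\mathbf 1$ has $g(u,y)=4r/3$.

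For $r=3$, this is a strictly positive optimal solution whose $y$-part is a fractional extreme point. By [11, Lemma 4], no such solution exists in (1). For $r=4$, the value $16/3$ exceeds $5$, so Theorem 1 does not extend to overlap three.

## 3 Extending the bounds of Turán and Caro–Wei to matroid-constrained clusters

Every feasible point of (7) gives a lower bound on the maximum cluster weight. The next result extends the bound of Caro [4] and Wei [13] and the Turán bounds in [11, Theorems 3 and 6].

**Theorem 2 (Caro–Wei and Turán bounds for overlap two)** *Let $\mathcal M$ have overlap at most two, let $w>0$, and let $y\in P(\mathcal M)$. Put $c_i=n-\deg_G(i)-\sum_{j:\{i,j\}\in\bar E}y_{ij}$. Then*
$$\omega_{\mathcal M}(G,w)\ge\sum_{i\in V}\frac{w_i}{c_i}\qquad\text{and}\qquad m\le\Big(1-\frac1{\omega_{\mathcal M}(G,\mathbf 1)}\Big)\frac{n^2}2-y(\bar E).$$

*Proof* The numbers $c_i\ge1$ are the row sums of $I+Z(y)$. Hence $2u_iu_j\le u_i^2+u_j^2$ gives $u^T(I+Z(y))u\le\sum_ic_iu_i^2$. With $u_i=a_i/c_i$ we obtain $g(u,y)\ge\sum_iw_i/c_i$, and the first bound follows from Proposition 1 and Theorem 1. For the second, use unit weights and $x=\frac1n\mathbf 1$ in (7). □

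## 4 The gap of the formulation for larger overlap

Let $\Gamma(k)$ be the supremum of $\hat\omega_{\mathcal M}(G,w)/\omega_{\mathcal M}(G,w)$ over all graphs, all positive weights and all systems of overlap at most $k$. For the linear objective $y(\bar E)$, the polytope of Example 1 with $r=k+1$ has integrality gap $(k+1)/2$. The gap of the cubic program grows much more slowly.

For the upper bound, we sample vertices and then repair the violated constraints. This general scheme is familiar from column-sparse packing [1].

Fix $y\in P(\mathcal M)$ and $\beta>0$, and write $Z=Z(y)=(z_{ij})$. Call $F\subseteq\bar E$ *light* if
$$\beta\sum_{j:\{i,j\}\in F}z_{ij}a_j\le a_i\qquad\forall i\in V.$$
Subsets of light sets are light. For $R\subseteq V$, put $\zeta(R)=\sum_{i\in R}\sum_{j\in R}z_{ij}a_ia_j$. The first lemma uses a fractional version of Lovász's exchange argument for decomposing graphs [7].

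**Lemma 3** *For every $R\subseteq V$ and $\lambda\ge0$, there is a set $S\subseteq R$ such that $\bar E(S)$ is light and*
$$w(S)\ge(2\lambda-\lambda^2)w(R)-\beta\lambda^2\zeta(R). \tag{8}$$

*Proof* Let $v$ maximize $2a^Tv-v^T(I+\beta Z)v$ over the nonnegative vectors supported on $R$. On the support of $v$ we have $v_i+\beta(Zv)_i=a_i$. Thus the maximum equals $a^Tv$, and $p_i=v_i/a_i$ lies in $[0,1]$. Comparing with the vector $\lambda a[R]$ shows that $a^Tv$ is at least the right side of (8).

Among all distributions of a random set $S\subseteq R$ with $\Pr(i\in S)=p_i$ for every $i$, choose one that minimizes $\mathbb E\,\zeta(S)$. Put $\sigma_i(S)=\sum_{j\in S}z_{ij}a_j$.

Suppose that $S_1\ni i$ and $S_2\not\ni i$ have positive probability. Moving equal small probabilities from these sets to $S_1\setminus\{i\}$ and $S_2\cup\{i\}$ preserves the marginals. By minimality, $\sigma_i(S_1)\le\sigma_i(S_2)$. Averaging over $S_2$ gives
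$$(1-p_i)\,\sigma_i(S_1)\le\mathbb E\,\sigma_i(S)=(Zv)_i=(1-p_i)\,a_i/\beta .$$
If $p_i<1$, then $\beta\sigma_i(S_1)\le a_i$. If $p_i=1$, then $\mathbb E\,\sigma_i(S)=0$, so $\sigma_i(S_1)=0$. Hence $\bar E(S)$ is light with probability one. Since $\mathbb E\,w(S)=a^Tv$, some outcome satisfies (8). □

For $F\subseteq F_h$, let $\nu_h(F)=|F|-\operatorname{rk}_h(F)$ be the nullity of $F$. It is nondecreasing in $F$, and $y\in P(\mathcal M)$ gives
$$\nu_h(F)\le z(F). \tag{9}$$
Let $U_h(R)$ be the union of the light circuits of $M_h$ contained in $\bar E(R)$, and put $\psi_h(R)=\nu_h(U_h(R))$. The function $\psi_h$ is also nondecreasing.

**Lemma 4** *Let $R_\varepsilon$ contain each vertex of $R$ independently with probability $\varepsilon\in(0,1]$. Then $\mathbb E\,\psi_h(R_\varepsilon)\le\varepsilon^{2\beta}\psi_h(R)$.*

*Proof* Write $U=U_h(R)$. Fix $i\in R$, and let $X$ be the set of edges of $U$ through $i$. Cover $X$ by light circuits $K_1,\dots,K_r\subseteq U$, each containing an edge of $X$ that lies in no earlier one. Add these circuits in order to $U\setminus X$. Each addition completes a new circuit and so raises the nullity. Since $U_h(R\setminus\{i\})\subseteq U\setminus X$,
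$$\psi_h(R)-\psi_h(R\setminus\{i\})\ \ge\ r\ \ge\ \beta\sum_{j:\{i,j\}\in U}z_{ij}\frac{a_j}{a_i},$$
where the second inequality holds because the circuits are light.

Sum over $i$, and use $a_i/a_j+a_j/a_i\ge2$ and (9). This gives
$$\sum_{i\in R}\big(\psi_h(R)-\psi_h(R\setminus\{i\})\big)\ge2\beta z(U)\ge2\beta\psi_h(R). \tag{10}$$
Inequality (10) holds for every vertex set. Let $\Psi(\varepsilon)=\mathbb E\,\psi_h(R_\varepsilon)$. Differentiating with respect to the inclusion probability of each vertex, as in Russo's formula [10], yields
$$\varepsilon\Psi'(\varepsilon)=\mathbb E\sum_{i\in R_\varepsilon}\big(\psi_h(R_\varepsilon)-\psi_h(R_\varepsilon\setminus\{i\})\big)\ge2\beta\Psi(\varepsilon).$$
Thus $\varepsilon^{-2\beta}\Psi(\varepsilon)$ is nondecreasing on $(0,1]$, and its value at $1$ is $\psi_h(R)$. □

**Theorem 3 (Gap for overlap $k$)** *We have $\Gamma(k)=1$ for $k\le2$ and $\Gamma(k)\ge16/15$ for $k\ge3$. As $k\to\infty$,*
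$$\Gamma(k)=\Big(\frac12+o(1)\Big)\frac{\ln k}{\ln\ln k}.$$
*The lower bounds hold already for unit weights and uniform matroids.*

*Proof* The first sentence follows from Theorem 1 and Example 1. Fix $\gamma\in(0,1)$ and let $k$ be large.

*Lower bound.* Let $r=\lfloor(1-\gamma)\ln k/\ln\ln k\rfloor$. Take the edgeless graph on $n=r^2\lceil\ln r\rceil$ vertices, with unit weights. For every set $R$ of $r$ vertices, impose $y(\bar E(R))\le\binom r2-1$. The overlap is at most
$$\binom nr\le\exp\big((1+o(1))\,r\ln r\big)\le k.$$
A largest cluster has $r-1$ vertices. The point with $x_i=1/n$ and $y_{ij}=1-1/\binom r2$ is feasible and has $\varphi\le1/n+1/\binom r2$. Therefore
$$\Gamma(k)\ge\frac{r}{2+r(r-1)/n}=\Big(\frac{1-\gamma}2-o(1)\Big)\frac{\ln k}{\ln\ln k}.$$

*Upper bound.* Take any instance of overlap at most $k$, and abbreviate its two optimal values to $\hat\omega$ and $\omega$. Regard the budget as one more uniform matroid, so that each missing edge lies in at most $k+1$ ground sets.

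Let $(u,y)$ maximize $g$. On the support of $u$ we have $u_i+(Zu)_i=a_i$. Hence $p_i=u_i/a_i\in[0,1]$, $a^Tu=\hat\omega$ and $u^TZu\le\hat\omega$.

Let $R$ contain each vertex $i$ independently with probability $p_i$, and sample $R_\varepsilon$ from $R$ as in Lemma 4. Then $\mathbb E\,w(R_\varepsilon)=\varepsilon\hat\omega$ and $\mathbb E\,\zeta(R_\varepsilon)\le\varepsilon^2\hat\omega$. Lemma 3 with $\lambda=1/(1+\beta\varepsilon)$ provides a set $S\subseteq R_\varepsilon$ such that $\bar E(S)$ is light and
$$\mathbb E\,w(S)\ge\frac{\hat\omega}{\beta+1/\varepsilon}. \tag{11}$$

We next repair $S$. For each $h$, run the greedy algorithm of $M_h$ on $\bar E(S)\cap F_h$, scanning the edges $\{i,j\}$ in nonincreasing order of $\min(w_i,w_j)$. After all these runs, remove from $S$ one end of minimum weight of each rejected edge. No rejected edge survives, so the remaining set is a cluster.

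To bound the removed weight, let $V_\theta=\{i\mid w_i\ge\theta\}$. The edges inside $V_\theta$ are scanned first, so $M_h$ rejects exactly $\nu_h(\bar E(S\cap V_\theta)\cap F_h)$ of them. All circuits in this edge set are light, and elements in no circuit do not contribute to its nullity. The number of these rejections is thus $\psi_h(S\cap V_\theta)\le\psi_h(R_\varepsilon\cap V_\theta)$.

By Lemma 4 and (9), the expected removed weight is at most
$$\begin{aligned}\sum_h\int_0^\infty\mathbb E\,\psi_h(R_\varepsilon\cap V_\theta)\,d\theta&\le\varepsilon^{2\beta}\sum_h\sum_{\{i,j\}\in F_h}z_{ij}\,p_ip_j\min(w_i,w_j)\\&\le\varepsilon^{2\beta}\,\frac{k+1}2\,u^TZu .\end{aligned}$$
The last step uses $\min(w_i,w_j)\le a_ia_j$. Together with (11), this gives
$$\frac{\omega}{\hat\omega}\ge\frac1{\beta+1/\varepsilon}-\frac{k+1}2\,\varepsilon^{2\beta}\qquad\text{for all }\beta>0,\ \varepsilon\in(0,1].$$

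Choose
$$\beta=\frac{(1+\gamma)\ln k}{2\ln\ln k},\qquad\varepsilon=\frac{(\ln\ln k)^2}{\ln k}.$$
The first term is $(1-o(1))/\beta$ and the second is $k^{-\gamma+o(1)}$. Hence $\Gamma(k)\le(1+o(1))\beta$. Letting $\gamma\to0$ in both bounds completes the proof. □

## 5 Conclusion

The cubic formulation of [11] remains exact, with positive vertex weights and a total budget, for all matroid constraints of overlap at most two. Exactness can fail at overlap three, and the worst-case gap at overlap $k$ is asymptotic to $\ln k/(2\ln\ln k)$.

Several questions remain open. The exact value of $\Gamma(3)$ is not determined here. It would be useful to know whether the $s$-plex constraints can be combined with one arbitrary matroid on $\bar E$, since Theorem 1 covers this combination when that matroid is uniform. Finally, our results concern optimal values and rounding. One could ask whether the regularizations of [2, 3], which control local maximizers, extend to all weighted systems of overlap two.
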